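# On a smoothing kernel that matches every linear density estimator in $L_1$, up to a constant, under affine uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trapezoidal kernel of infinite order is compared with all other kernels, for i.i.d. data from an arbitrary density on $R^d$ and at every sample size. With one data-driven bandwidth, its $L_1$ risk is at most $C\delta^{-d/2}$ times the risk of any integrable kernel, provided the latter risk is averaged over relative perturbations of size $\delta\le 1/2$ of the bandwidth matrix. The constant $C$ depends only on $d$, there is no remainder term, and the competing kernel may depend on the density and the sample size. For the best nonrandom bandwidth, the power of $\delta$ is exact. It follows that a linear estimator which knows the density, apart from its location and a linear distortion of size $1/2$, gains at most a constant factor in maximum risk. The trapezoidal estimator is also minimax among all estimators, up to a constant, on nondegenerate classes defined by a moment bound and an arbitrary rate of band-limited approximation in $L_1$.

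**Keywords.** Bandwidth selection, flat-top kernel, linear minimax risk, oracle inequality, probability density, total variation.

## 1. Introduction.

Let $X_1,\ldots,X_N$ be independent observations from a density $f$ on $R^d$, about which nothing is assumed. Write $P_N$ for the empirical measure and $\|\cdot\|$ for the $L_1$ norm. Any real integrable function $K$ will be called a kernel, the bandwidth being absorbed in $K$. The corresponding estimator and its risk are

$$K*P_N(x)=\frac1N\sum_{i=1}^N K(x-X_i),\qquad R(K,f)=E\|K*P_N-f\|.$$

For a function $\Psi$ and $M>0$, put $\Psi_M(x)=M^d\Psi(Mx)$. Our subject is the estimator

$$\hat f_M=\Lambda_M*P_N,\qquad \Lambda(x)=\prod_{j=1}^d\frac{\sin^2(2\pi x_j)-\sin^2(\pi x_j)}{\pi^2x_j^2}. \tag{1}$$

The Fourier transform $\int\Lambda(x)e^{2\pi i s\cdot x}dx$ is a product of trapezoids. It equals one on $[-1,1]^d$ and vanishes outside $[-2,2]^d$.

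For $d=1$, $\Lambda$ is de la Vallée Poussin's kernel, the member $h=1$ of the family in Politis and Romano (1992); our $M$ is their $m$. They showed that its bias is $o(M^{-r})$ whenever the characteristic function $\phi$ satisfies $\int|s|^r|\phi(s)|ds<\infty$, however large $r$ is. They also showed that the bias vanishes at a fixed bandwidth if $\phi$ has compact support. For earlier uses of such kernels, see Ibragimov and Khasminskii (1982) and Devroye and Györfi (1985). These results raise the question of whether any other kernel is ever needed.

The known answers restrict either the density or the competitor. Devroye (1992) proved that flat-top kernels, as a class, are asymptotically as good in $L_1$ as any fixed kernel, for a subclass of analytic densities. Devroye (1988) gave asymptotic lower bounds for kernels varying with $N$. Devroye and Lugosi (1996, 2001) selected a bandwidth whose $L_1$ risk is asymptotically within a factor 3 of the best one, for every density and suitable kernels. Their finite-sample bounds concern families of kernels of finite combinatorial complexity, and carry an additive term of order $\sqrt{\log N/N}$, which can exceed the whole risk of (1). In $L_2$, Dalelane (2005) and Rigollet (2006) compete, up to remainder terms, with all kernels having a monotone Fourier transform.

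We restrict neither the density nor the kernel. We ask only that the competitor's advantage survive a perturbation of its bandwidth. For an invertible matrix $A$, let $K^A(x)=|\det A|^{-1}K(A^{-1}x)$, and define

$$\bar R_\delta(K,f)=\text{the mean of }R(K^A,f)\text{ over the ball }|A-I|\le\delta,\qquad 0<\delta\le\tfrac12 .$$

Here $|\cdot|$ is the Euclidean norm, for vectors and matrices alike. For $d=1$, the bandwidth is simply multiplied by a factor uniform on $[1-\delta,1+\delta]$.

We shall construct a data-driven $\hat M$ such that, for *all* $f$, $N$, $K$ and $\delta$,

$$E\|\hat f_{\hat M}-f\|\le C\,\delta^{-d/2}\,\bar R_\delta(K,f). \tag{2}$$

Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. The kernel in (2) may be designed with full knowledge of $f$ and $N$. It need not be symmetric or bounded, or integrate to one, and $\|K\|$ may be arbitrarily large.

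Section 2 contains three lemmas. Section 3 proves the comparison for the best nonrandom bandwidth, shows that the perturbation cannot be dropped there, and extends the comparison to all linear estimators. Section 4 constructs $\hat M$ and treats nonlinear competitors.

## 2. Bias and variability of an arbitrary kernel.

Let $Q_M=[-\frac1{2M},\frac1{2M})^d$ and $\mathcal M=\{2^j:j\in Z\}$. Put
$$\kappa(\Psi)=\sum_{k\in Z^d}\sup_{k+Q_1}|\Psi|,\qquad \kappa=\kappa(\Lambda)<\infty .$$
Then $1\le\|\Lambda\|\le\kappa$ and $\sup|\Lambda|\le\kappa$. Also, $\Lambda_M*\Lambda_{M'}=\Lambda_M$ whenever $M'\ge 2M$.

For $g\in L_1$, let $e_g(M)$ be the $L_1$ distance from $g$ to the integrable functions whose Fourier transform vanishes outside $[-M,M]^d$. It decreases to zero as $M\to\infty$. Since $\Lambda_M$ reproduces such functions,

$$e_g(2M)\le\|g-\Lambda_M*g\|\le(1+\kappa)e_g(M). \tag{3}$$

Hence, for every Borel set $B$,

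$$P(X_1\in B)\le(1+\kappa)e_f(M)+\kappa M^d\,\mathrm{vol}(B). \tag{4}$$

In particular, $\lim_{M\to0}e_f(M)\ge1/(1+\kappa)$.

Variability will be measured by square roots of local counts. Define

$$n_M(x)=\#\{i:x-X_i\in Q_M\},\qquad \hat\nu(M)=\frac{M^d}{N}\int\sqrt{n_M(x)}\,dx,\qquad \nu_f(M)=E\hat\nu(M).$$

We have $\int n_M=NM^{-d}$ and $n_M/\sqrt N\le\sqrt{n_M}\le n_M$. Moreover, $n_M$ is a sum of $2^d$ translates of $n_{2M}$. Subadditivity and concavity of the square root therefore give

$$N^{-1/2}\le\hat\nu(M)\le1,\qquad \hat\nu(M)\le\hat\nu(2M)\le2^{d/2}\hat\nu(M), \tag{5}$$

and the same holds for $\nu_f$. All risks will be compared with

$$\rho_N(f)=\inf_{M\in\mathcal M}\{e_f(M)+\nu_f(M)\},$$

which lies between $N^{-1/2}$ and 2.

**Lemma 1** *For every $\Psi$ and $M$,*
$$E\|\Psi_M*P_N-\Psi_M*f\|\le2\kappa(\Psi)\nu_f(M).$$
*Consequently $R(\Lambda_M,f)\le C\{e_f(M)+\nu_f(M)\}$.*

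**Proof.** By symmetrization, the expected absolute deviation at $x$ is at most $\frac2NE\{\sum_i\Psi_M(x-X_i)^2\}^{1/2}$. By the triangle inequality in $\ell_2$,

$$\Big\{\sum_i\Psi_M(x-X_i)^2\Big\}^{1/2}\le M^d\sum_{k\in Z^d}\Big(\sup_{k+Q_1}|\Psi|\Big)\sqrt{n_M(x-k/M)} .$$

Integrating over $x$ proves the first assertion, and (3) gives the second. **QED.**

An arbitrary kernel has no evident bandwidth. We recover one from Lévy's concentration function

$$q_K(M)=\sup_{a\in R^d}\int_{a+Q_M}|K| ,$$

which decreases to zero as $M\to\infty$. The next lemma shows that if $q_K(M)$ is not small, then $K$ already pays the stochastic price of bandwidth $1/M$.

**Lemma 2** *For all $f$, $N$, $K$ and $M>0$, we have $q_K(M)\,\nu_f(M)\le119\cdot2^d\,R(K,f)$.*

**Proof.** For i.i.d. real random variables $Z_1,\ldots,Z_N$,

$$\sqrt N\,E|Z_1|\le E\Big(\sum Z_i^2\Big)^{1/2}\le7\,E\Big|\sum Z_i\Big|. \tag{6}$$

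The first inequality is Cauchy–Schwarz. For the second, assume the right side is finite, so that $\mu=EZ_1$ exists. Symmetrization and Khintchine's inequality, with the constant $\sqrt2$ of Szarek (1976), give

$$E\Big\{\sum(Z_i-\mu)^2\Big\}^{1/2}\le2\sqrt2\,E\Big|\sum(Z_i-\mu)\Big|\le4\sqrt2\,E\Big|\sum Z_i\Big| .$$

Since $\sqrt N|\mu|\le E|\sum Z_i|$, (6) follows.

Write $R=R(K,f)$, apply (6) to $Z_i=K(x-X_i)-f(x)$, and integrate over $x$. This gives $E\|K-f(\cdot+X_1)\|\le7\sqrt NR$. So, for independent $X,X'$ with density $f$,

$$E\|f(\cdot+X)-f(\cdot+X')\|\le14\sqrt NR .$$

With probability $1/8$, the first coordinate of one of $X,X'$ is below its lower quartile and that of the other is above its upper quartile. The two translates then differ by at least $1/2$ in the mass they give to some half-space, so their $L_1$ distance is at least one. Therefore

$$R\ge\frac1{112\sqrt N}. \tag{7}$$

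(A bound of this form is due to Devroye (1989).)

Now let $S(x)=\{\sum_iK(x-X_i)^2\}^{1/2}$. Since $S(x)\le(\sum Z_i^2)^{1/2}+\sqrt Nf(x)$, inequalities (6) and (7) give
$$E\|S\|\le7NR+\sqrt N\le119NR .$$
If $x-X_i\in Q_M$, then $x-X_i+a+2Q_M$ contains $a+Q_M$. By Minkowski's inequality,

$$\int_{a+2Q_M}S(x+u)\,du\ge\Big\{\sum_i\Big(\int_{a+2Q_M}|K(x-X_i+u)|\,du\Big)^2\Big\}^{1/2}\ge\sqrt{n_M(x)}\int_{a+Q_M}|K| .$$

Integrating over $x$ and maximizing over $a$ yields $q_K(M)\hat\nu(M)\le2^d\|S\|/N$. Take expectations. **QED.**

A small value of $q_K(M)$ does not by itself prevent $K$ from passing frequencies far above $M$. It does so after $K$ has been averaged over bandwidths.

Fix a random $d\times d$ matrix $U$ whose density is $C^\infty$, depends only on $|U|$, and vanishes for $|U|\ge1$. Put $\bar K=EK^{I+\delta U}$. The density of $U$ is bounded, so Jensen's inequality gives

$$\|f-\bar K*f\|\le C\bar R_\delta(K,f). \tag{8}$$

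**Lemma 3** *There is a constant $C_1$, depending only on $d$, such that for all $K$, $M$ and $\delta$,*
$$\|\bar K-\Lambda_M*\bar K\|\le C_1\,q_K(\delta M).$$

**Proof.** For bounded $u$ we have $\int K^Au=\int K(y)u(Ay)dy$. Hence $\bar K=\int K(y)g_y\,dy$, where $g_y$ is the density of $y+\delta Uy$ for $y\ne0$.

By rotation invariance, $Uy/|y|$ has a density $\gamma$ that does not depend on $y$. It is $C^\infty$ and compactly supported. Cutting off its Fourier transform smoothly shows that $e_\gamma(T)$ decreases faster than every power of $T$. Since $g_y$ is a translate of $\gamma$ dilated by the factor $\delta|y|$, (3) gives

$$\|g_y-\Lambda_M*g_y\|=\|\gamma-\Lambda_{\delta M|y|}*\gamma\|\le C(1+\delta M|y|)^{-d-1}.$$

Therefore
$$\|\bar K-\Lambda_M*\bar K\|\le C\int|K(y)|(1+\delta M|y|)^{-d-1}dy .$$
Split the integral into cubes of side $1/(\delta M)$. The mass of $|K|$ in each cube is at most $q_K(\delta M)$, and the suprema of the weight over the cubes have sum at most $C$. **QED.**

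## 3. Comparison with all kernels and all linear estimators.

Lemmas 2 and 3 involve the same functional of $K$, which can now be eliminated.

**Theorem 1** *For every density $f$, every $N\ge1$, every integrable $K$, and $0<\delta\le1/2$,*

$$\inf_{M\in\mathcal M}R(\Lambda_M,f)\le C\rho_N(f)\qquad\text{and}\qquad\rho_N(f)\le C\,\delta^{-d/2}\,\bar R_\delta(K,f).$$

**Proof.** The first inequality follows from Lemma 1. For the second, write $\bar R=\bar R_\delta(K,f)$, and let $J$ be the power of two in $[1/\delta,2/\delta)$. Call $L\in\mathcal M$ *high* if $C_1q_K(L)\le1/2$, and *low* otherwise. All large $L$ are high, and every $L$ above a high one is high.

Suppose $L$ is low. For $|A-I|\le1/2$, the image under $A$ of a translate of $Q_L$ is covered by $C$ translates of $Q_L$. Thus $q_{K^A}(L)\ge cq_K(L)\ge c$. Applying Lemma 2 to $K^A$ and averaging over $A$, we get

$$\nu_f(L)\le C\bar R. \tag{9}$$

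Suppose instead that $L$ is high, and put $M=JL$. Since $\delta M\ge L$, Lemma 3 shows that $H=\bar K-\Lambda_M*\bar K$ satisfies $\|H\|\le1/2$. Let
$$D=f-\Lambda_{2M}*f,\qquad b=f-\bar K*f .$$
Then $\Lambda_M*D=0$, so $\bar K*D=H*D$, and

$$D-H*D=D-\bar K*D=b-\Lambda_{2M}*b .$$

It follows that $\|D\|\le2(1+\kappa)\|b\|$. By (3) and (8),

$$e_f(4JL)\le C\bar R. \tag{10}$$

If every $L$ is high, let $L\to0$ in (10). By (4), $\bar R\ge c$, which suffices because $\rho_N(f)\le2$.

Otherwise, take the smallest high $L$. Then $L/2$ is low, so (5) and (9) give

$$\nu_f(4JL)\le(8J)^{d/2}\nu_f(L/2)\le C\delta^{-d/2}\bar R .$$

Adding (10) completes the proof. **QED.**

**Remark 1.** The factor $\delta^{-d/2}$ cannot be improved. To see this, fix a Schwartz density $k$ that is positive on $[-1,1]^d$ and whose Fourier transform is supported in that cube. The normalized square of the Fourier transform of a narrow, smooth, even bump will do. With $m=2+\sqrt d$ and $\delta<1/(4m)$, set

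$$f(x)=k(x)\{1+\cos(2\pi x_1/\delta)\},\qquad K(x)=\Lambda_m(x)\{1+2\cos(2\pi x_1/\delta)\}.$$

The spectrum of $f$ lies in three cubes of half-width one, centered at $0$ and $\pm\omega$, where $\omega=(1/\delta,0,\ldots,0)$. The transform of $K$ equals one on the concentric cubes of half-width $m$. If $|A-I|\le\delta$, then $A^T$ maps each of the smaller cubes into the corresponding larger one, so $K^A*f=f$. Also $\kappa(K^A)\le C$, and $f\le2k$ implies $\nu_f(1)\le C/\sqrt N$. By Lemma 1,
$$\bar R_\delta(K,f)\le C/\sqrt N .$$

Now consider $\Lambda_M$. If $M\le1/(2\delta)$, the transform of the bias has modulus $1/2$ at $\omega$, so the risk is at least $1/2$. For larger $M$, Lemma 2 gives $R(\Lambda_M,f)\ge c\nu_f(M)$. By Hölder's inequality, a binomial variable $n$ with mean $\mu$ satisfies $E\sqrt n\ge\mu/\sqrt{1+\mu}$. Hence $\nu_f(M)\ge(1+NM^{-d}\sup f)^{-1/2}$. For $N\ge\delta^{-d}$ we conclude that

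$$\inf_{M>0}R(\Lambda_M,f)\ge c\,\delta^{-d/2}/\sqrt N\ge c\,\delta^{-d/2}\bar R_\delta(K,f).$$

Thus a kernel can beat the trapezoid by a large factor, but Theorem 1 says that it must be finely tuned to do so.

**Remark 2.** For $d=1$, no perturbation is needed if $K$ has few side-lobes. Suppose the line splits into $m$ intervals on each of which $K$ is monotone. Then $K$ is a signed sum of at most $2m$ nonnegative unimodal functions, each bounded by $|K|$. A shift by at most $1/M$ changes each of them by at most $4q_K(M)$ in $L_1$. Jackson's inequality, $e_K(M)\le C\sup_{|u|\le1/M}\|K(\cdot+u)-K\|$, then gives $\|K-\Lambda_M*K\|\le Cm\,q_K(M)$. Using this in place of Lemma 3, with $\bar K=K$ and $J=1$, yields
$$\rho_N(f)\le Cm\,R(K,f).$$
The step leading to (10) is of the Wiener-lemma type used by Shapiro (1968) to compare fixed approximation kernels. Lemma 3 is what makes it uniform in $K$.

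We next allow the competitor to be any *linear estimator* $N^{-1}\sum_iT(x,X_i)$, where $T$ is measurable and $T(\cdot,y)\in L_1$ for each $y$. This covers histograms, linear spline and wavelet estimators, and kernels whose bandwidth is a nonrandom function of position. Let

$$\mathcal A_\delta(f)=\{\,|\det A|\,f(Ax+a):\ a\in R^d,\ |A-I|\le\delta\,\},$$

and let $L_\delta(f)$ be the infimum over $T$ of the maximum $L_1$ risk on $\mathcal A_\delta(f)$.

**Theorem 2** *For every density $f$, every $N\ge1$, and $0<\delta\le1/2$,*

$$c\,\delta^{d/2}\rho_N(f)\le L_\delta(f)\le C\rho_N(f).$$

*Moreover, $\rho_N(g)\le C\rho_N(f)$ for every $g\in\mathcal A_\delta(f)$.*

**Proof.** Let $g\in\mathcal A_\delta(f)$, and let $m$ be the least power of two with $m\ge2\sqrt d$. A change of variables gives $e_g(mM)\le e_f(M)$. Covering $AQ_M$ by $C$ translates of $Q_M$ gives $\nu_g(M)\le C\nu_f(M)$. By (5),
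$$e_g(mM)+\nu_g(mM)\le C\{e_f(M)+\nu_f(M)\}.$$
This proves the last assertion and, by Lemma 1, the upper bound.

For the lower bound we average over translations, as in the Hunt–Stein argument. Let $T$ have maximum risk $R^*<\infty$ on $\mathcal A_\delta(f)$, and put $T_y(u)=T(y+u,y)$. By (6),

$$\int\|T_y\|\,f(y+a)\,dy\le1+7\sqrt NR^*\qquad\text{for all }a .$$

Choose a cube $B$ with $\int_Bf\ge1/2$. Given a unit cube $V$, integrate the last inequality over $a\in B-V$. This shows that $\int_V\|T_y\|dy\le\Gamma$, for a finite $\Gamma$ not depending on $V$.

For a positive integer $\ell$, define

$$K_{\ell,y}=\ell^{-d}\int_{y+[0,\ell]^d}T_z\,dz,\qquad\text{so that}\qquad K_{\ell,y}(x-y)=\ell^{-d}\int_{[0,\ell]^d}T(x+z,y+z)\,dz .$$

The loss is convex and $\mathcal A_\delta(f)$ is translation invariant. Hence the estimator $N^{-1}\sum_iK_{\ell,X_i}(x-X_i)$ has maximum risk at most $R^*$.

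We have $\|K_{\ell,y}-K_{\ell,0}\|\le2\Gamma$. For fixed $y$ this norm tends to zero as $\ell\to\infty$, because the symmetric difference of the two domains is covered by $O(\ell^{d-1})$ unit cubes.

The risk of a kernel $K$ at the density $|\det A|f(Ax)$ equals $R(K^A,f)$. So, with $A$ uniform on its ball and independent of $X_1$,

$$\bar R_\delta(K_{\ell,0},f)\le R^*+E\|K_{\ell,A^{-1}X_1}-K_{\ell,0}\| .$$

The last term tends to zero by dominated convergence. Apply Theorem 1 to $K_{\ell,0}$ and let $\ell\to\infty$. **QED.**

## 4. A bandwidth chosen from the data.

We use the comparison rule of Goldenshluger and Lepski (2011), with $\hat\nu$ as the penalty. Let $\beta=4\kappa^2+1$, and for $M\in\mathcal M$ define

$$G(M)=\sup_{M'\in\mathcal M,\ M'>M}\big\{\|\hat f_{M'}-\hat f_M\|-2\beta\hat\nu(M')\big\}_++2\beta\hat\nu(M).$$

Let $\hat M\in\mathcal M$ be any measurable choice with $G(\hat M)\le\inf G+N^{-1/2}$. No range of bandwidths has to be specified.

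**Theorem 3** *For every density $f$ and every $N\ge1$,*
$$E\|\hat f_{\hat M}-f\|\le C\rho_N(f).$$
*Consequently (2) holds, and for $0<\delta\le1/2$,*

$$\sup_{g\in\mathcal A_\delta(f)}E_g\|\hat f_{\hat M}-g\|\le C\,\delta^{-d/2}L_\delta(f). \tag{11}$$

**Proof.** Put $\xi_M=\|\hat f_M-\Lambda_M*f\|$ and $W=\sup_{M\in\mathcal M}\{\xi_M-\beta\hat\nu(M)\}_+$. We first show that

$$EW\le C/\sqrt N. \tag{12}$$

By monotone convergence, it is enough to treat the supremum over a finite subset of $\mathcal M$. Divide that subset into groups $j=0,1,\ldots$, according to
$$2^j\le\sqrt N\,\nu_f(M)<2^{j+1}.$$
Let $M^-$ and $M^+$ be the smallest and largest members of a nonempty group $j$.

For $M$ in this group, $\hat\nu(M)\ge\hat\nu(M^-)$. Also $\xi_M\le\kappa\xi_{M^+}$, since $\Lambda_M*\Lambda_{M^+}=\Lambda_M$ when $M<M^+$. Hence $\xi_M-\beta\hat\nu(M)$ is bounded throughout the group by the single variable
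$$W_j=\kappa\xi_{M^+}-\beta\hat\nu(M^-).$$
By Lemma 1, $EW_j\le(4\kappa^2-\beta)2^j/\sqrt N=-2^j/\sqrt N$.

Changing one observation changes $\xi_M$ by at most $2\kappa/N$ and $\hat\nu(M)$ by at most $1/N$. It therefore changes $W_j$ by at most $2\beta/N$. The bounded differences inequality (McDiarmid (1989)) gives

$$P(W_j>u/\sqrt N)\le\exp\{-(u+2^j)^2/(2\beta^2)\},\qquad u\ge0 .$$

Summing over $j$ and integrating over $u$ proves (12).

Now fix $M\in\mathcal M$. For $M'>M$ in $\mathcal M$, (3) and (5) give

$$\|\hat f_{M'}-\hat f_M\|\le2(1+\kappa)e_f(M)+2\beta\hat\nu(M')+2W .$$

Thus $G(M)\le2\Delta$, where $\Delta=(1+\kappa)e_f(M)+\beta\hat\nu(M)+W$. Likewise $\|\hat f_M-f\|\le\Delta$.

Whichever of $M$ and $\hat M$ is larger, the definition of $G$ gives $\|\hat f_{\hat M}-\hat f_M\|\le G(\hat M)+G(M)$. Therefore
$$\|\hat f_{\hat M}-f\|\le5\Delta+N^{-1/2}.$$
Take expectations, use (12) and $\nu_f(M)\ge N^{-1/2}$, and minimize over $M$. The two consequences follow from Theorems 1 and 2. **QED.**

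**Remark 3.** Take $d=1$ and $\delta=1/2$ in (11). The linear competitor knows the exact shape of the density, and knows its scale to within a factor of three. The estimator $\hat f_{\hat M}$ is given no such information, yet it loses only an absolute constant in maximum risk. By taking unions, $\hat f_{\hat M}$ attains the linear minimax risk, up to $C$, on every class $\bigcup_{f\in\mathcal F}\mathcal A_{1/2}(f)$, with $\mathcal F$ arbitrary.

A nonlinear estimator could simply fit the parameters $A$ and $a$, so a comparison with all estimators requires larger classes. Given any function $\eta:(0,\infty)\to[0,\infty]$ and numbers $\alpha,B>0$, let

$$\mathcal F(\eta,\alpha,B)=\Big\{\text{densities }f:\ e_f(M)\le\eta(M)\text{ for all }M>0,\ \int|x|^\alpha f(x)\,dx\le B\Big\}.$$

Polynomial decay of $\eta$ corresponds to finite smoothness in $L_1$, and exponential decay to analyticity. An $\eta$ that vanishes beyond some point gives band-limited densities. No regularity of $\eta$ is required, and $\alpha$ may be arbitrarily small.

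**Theorem 4** *Assume that $\mathcal F(\eta/2,\alpha,B/2)$ is nonempty, and let $\mathcal F=\mathcal F(\eta,\alpha,B)$. Then, for every $N\ge1$,*

$$\sup_{f\in\mathcal F}E\|\hat f_{\hat M}-f\|\le C\sup_{f\in\mathcal F}\rho_N(f)\le C_\alpha\,\inf_{\tilde f}\sup_{f\in\mathcal F}E\|\tilde f-f\| ,$$

*where the infimum is over all estimators and $C_\alpha$ depends only on $\alpha$ and $d$.*

**Proof.** The first inequality is Theorem 3. For the second, fix $f\in\mathcal F$ and $f_0\in\mathcal F(\eta/2,\alpha,B/2)$, and put $\epsilon=1/\{4(1+\kappa)\}$.

We begin by choosing a scale. For $M\in\mathcal M$, let $V$ range over the dyadic cubes of side $1/M$ with $p_V=\int_Vf>0$. Set

$$w_V=\min(p_V,\sqrt{p_V/N}),\qquad s(M)=\sum_Vw_V\le1 .$$

If $N_V$ is the number of observations in $V$, then $\hat\nu(M)\le2^dN^{-1}\sum_V\sqrt{N_V}$. Hence $\nu_f(M)\le2^ds(M)$. Also $s(2M)\le2^{d/2}s(M)$.

The inequality $e_f(M)\ge\epsilon s(M)$ holds for small $M$, by (4). It fails for large $M$, since $s(M)\ge2^{-d}N^{-1/2}$. From now on, let $M$ be the largest element of $\mathcal M$ for which it holds. Then $e_f(2M)<\epsilon s(2M)\le\epsilon$, and so

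$$\rho_N(f)\le Cs(M). \tag{13}$$

By (4) at $2M$, a ball of radius $c/M$ has probability at most $1/2$. Thus $M^{-\alpha}\le C_\alpha B$.

Next we construct the alternatives. Let $k^+$ be the density $k$ of Remark 1. Let $k^-$ be a translate of it so distant that $\psi=(k^+-k^-)/2\ge c_0>0$ on $[-1,1]^d$. Choose an integer $\ell$, depending only on $d$, such that the integral of $|\psi|$ outside $[1-\ell,\ell-1]^d$ is at most $c_0/2$.

There is a finite set $\mathcal V$ of cubes, with indices congruent modulo $\ell$, such that $\sum_{V\in\mathcal V}w_V\ge s(M)/(2\ell^d)$. Put $t_V=\epsilon w_V/p_V$ for $V\in\mathcal V$, and $t_V=0$ otherwise. Write $\mu_V=f1_V/p_V$ and $k^0=(k^++k^-)/2$. For signs $\theta_V=\pm1$, define the densities

$$\begin{aligned}g_\theta&=\sum_Vp_V\,\mu_V*\Big\{\frac{1+\theta_Vt_V}2k^+_M+\frac{1-\theta_Vt_V}2k^-_M\Big\}\\&=f*k^0_M+\epsilon\sum_{V\in\mathcal V}\theta_Vw_V\,\mu_V*\psi_M .\end{aligned}\tag{14}$$

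For $M'\ge M$ we have $e_{g_\theta}(M')=0$. For $M'<M$,
$$e_{g_\theta}(M')\le e_f(M')+\epsilon s(M)\le2e_f(M').$$
Since $g_\theta\le2f*k^0_M$ and $M^{-\alpha}\le C_\alpha B$, we also have $\int|x|^\alpha g_\theta\le C_\alpha B$. Hence there is a $\tau\in(0,1/4]$, depending only on $\alpha$ and $d$, such that every $f_\theta=(1-\tau)f_0+\tau g_\theta$ belongs to $\mathcal F$.

These densities are well separated. For $V\in\mathcal V$, the integral of $\mu_V*\psi_M$ over $V$ is at least $c_0$. The integral of its absolute value over all other cubes of $\mathcal V$ is at most $c_0/2$. By the triangle inequality,

$$\|f_\theta-f_{\theta'}\|\ge c_0\tau\epsilon\sum_{V\in\mathcal V}w_V1\{\theta_V\ne\theta'_V\}. \tag{15}$$

They are also hard to distinguish. By (14), an observation from $f_\theta$ can be generated from a label $(V,\pm)$, drawn with probability $p_V(1\pm\theta_Vt_V)/2$, by a randomization that does not involve $\theta$. Changing one sign $\theta_V$ moves the law of the label by the squared Hellinger distance

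$$p_V\big(\sqrt{1+t_V}-\sqrt{1-t_V}\big)^2\le2p_Vt_V^2\le2\epsilon^2/N .$$

The two laws of the sample are therefore within $\sqrt2\,\epsilon<1/2$ in total variation.

We finish with Assouad's argument (cf. Tsybakov (2009)). Given $\tilde f$, let $f_{\hat\theta}$ be a nearest member of the family, so that $\|\tilde f-f_\theta\|\ge\|f_{\hat\theta}-f_\theta\|/2$. For uniformly distributed $\theta$, each sign is estimated wrongly with probability at least $1/4$. By (15), the maximum risk of $\tilde f$ on $\mathcal F$ is at least $c\tau s(M)$. By (13), this is at least $c\tau\rho_N(f)$. Take the supremum over $f\in\mathcal F$. **QED.**

## 5. Some concluding remarks.

Theorem 1 has a counterpart in $L_p$, $1<p<\infty$, for a nonrandom bandwidth and with a remainder of parametric order. Suppose $f$ and $K$ also belong to $L_p$, and let $R_p$ and $\bar R_{\delta,p}$ denote the risks for the loss $\|\cdot\|_p$. With $\sigma=\max(1/2,1-1/p)$,

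$$\inf_{M}R_p(\Lambda_M,f)\le C\sqrt p\;\delta^{-d\sigma}\big\{\bar R_{\delta,p}(K,f)+\|f\|_p/\sqrt N\big\}.$$

To prove this, define $e_f$ by the $L_p$ distance and put $\hat\nu(M)=M^dN^{-1}\|\sqrt{n_M}\|_p$. The argument then changes as follows.

- In (5), the doubling factor $2^{d/2}$ becomes $2^{d\sigma}$.
- Khintchine's inequality, applied conditionally on the sample, gives Lemma 1 with an extra factor $\sqrt p$.
- The proof of (6), with Jensen's inequality over the random signs, gives $E\|(\sum Z_i^2)^{1/2}\|_p\le7E\|\sum Z_i\|_p$. Lemma 2 becomes $q_K(M)\nu_f(M)\le2^d\{7R_p(K,f)+\|f\|_p/\sqrt N\}$.
- Lemma 3 is used unchanged, and (10) follows by Young's inequality.
- If every $L$ is high, use $\nu_f(M)\le M^{d(1-1/p)}\to0$ as $M\to0$.

The estimator $\hat f_{\hat M}$ may be negative in places. Taking its positive part and renormalizing at most doubles the $L_1$ error, so Theorems 3 and 4 also hold for a genuine density.

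Only three properties of $\Lambda$ were used: its transform equals one on $[-1,1]^d$, its transform vanishes outside $[-2,2]^d$, and $\kappa(\Lambda)<\infty$. No moments are needed. The results thus hold for every member $h\ge1$ of the family of Politis and Romano (1992), with constants that depend also on $h$. The Dirichlet kernel, which is the limit $h=\infty$, fails the third property.

The constants have not been optimized, and $\beta$ is surely conservative for practical use. We do not know the best constant in (2). Nor do we know whether the mean defining $\bar R_\delta$ can be replaced by a median.
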